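# The Best Possible Convergence Rate of Monte-Carlo Path Planning Among Smooth Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte-Carlo Path Planning (MCPP) grows a search tree by uniformly random steps in a ball of radius $\epsilon$, and it can be combined with many exploration strategies. This paper determines the most that any strategy can achieve. Fix $\epsilon$ and an environment in dimension $d\ge2$ with a compact smooth boundary, in which no shortest path to the goal ball is straight. After $n$ sampled steps, the least excess length achievable with high probability is $(c_d+o(1))\,\epsilon\,\Theta^{1+1/d}n^{-1/d}$, where $\Theta$ is the least total curvature of a shortest path. The constant $c_d$ depends only on $d$ and tends to $1/\sqrt6$. The lower bound holds even for planners that know the map, and one such planner attains it without backtracking. In the same environments, $K$ actions per node leave an excess of order $K^{-2/(2d-1)}$ after exhaustive search. Free choice of the step lengths improves the optimal order to $n^{-2/d}$ and no further.

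## I. Introduction

A robot path planner is judged by whether it reaches the goal and by the length of the path it returns. Dam, Chalvatzaki, Peters and Pajarinen [1] proposed MCPP, which applies Monte-Carlo tree search to actions drawn uniformly from an $\epsilon$-ball. They state that the probability of missing an optimal path of clearance $\delta$ decays exponentially, and they compare exploration strategies through this bound.

This raises the question of how much a better strategy could gain. Finitely many random steps produce an exactly shortest path with probability zero (Section IV), so the question has to be asked about the excess length.

We answer it for every environment with a compact smooth boundary in which shortest paths must bend. The planners we study return a branch of their tree, without steering, rewiring or smoothing. We prove three results.

- For fixed $\epsilon$, we find the optimal excess length after $n$ samples, including its leading constant. Consequently, as $\delta\to0$, matching the best $\delta$-clear path has a sharp threshold at $\Theta(c_d\epsilon/\delta)^d$ samples.
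- For fixed $\epsilon$ and a large number $K$ of actions per node, the best path in the entire infinite MCPP tree has excess of order $K^{-2/(2d-1)}$.
- If directions remain uniform but step lengths are chosen freely, the optimal order is $n^{-2/d}$. This covers every way of tuning $\epsilon$.

The planners that attain our bounds are given a shortest path, and their purpose is to show that the lower bounds are sharp. We do not claim that the strategies of [1] attain these rates.

## II. Related work

Karaman and Frazzoli [2] introduced asymptotically optimal sampling-based planners. Janson et al. [3] proved a convergence rate close to $n^{-1/d}$ for FMT\* and PRM\* in the absence of obstacles. These planners may connect any two nearby samples.

Planners that only propagate random actions are closer to MCPP. They were analyzed by Papadopoulos et al. [4] and Li et al. [5]. Kleinbort et al. [6] proved that AO-RRT comes within any fixed tolerance of a trajectory with positive clearance, with failure probability $ae^{-bn}$. These works give upper bounds. We know of no earlier matching lower bound for such planners among obstacles.

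Existing lower bounds concern other models. Tsao et al. [7] bound the size of a sample set that must work for all environments of a given clearance. Coquelin and Munos [8], and Orseau and Munos [9], construct hard trees for particular selection rules. Pemantle [10] treats all search algorithms on a binary tree with independent Bernoulli weights. Our bounds hold for all adaptive strategies in each fixed environment of our class.

We borrow several classical ideas. Pricing samples and accepting above a threshold comes from sequential search [11], and bounding an online selection by ignoring its order is in the spirit of [12]. The scaling near a curved boundary is that of random convex hulls [13]. Lemma 2 uses the vanishing-discount method [14], and Theorem 2 uses the first-moment method for branching processes [15].

## III. Background

**Monte-Carlo Path Planning.** When MCPP expands a node, it draws $K$ independent uniform points from the $\epsilon$-ball around that node. A strategy such as UCT, Power-UCT or TENTS decides which node to expand next. Each simulation expands at most one node [1].

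**Smooth domains.** A smooth domain $F\subset\mathbb R^d$ is a closed, connected, $d$-dimensional submanifold with compact $C^\infty$ boundary. Fix a smooth function $z$ that is positive in the interior of $F$ and negative outside $F$. We take $z$ equal to the signed distance near $\partial F$ and locally constant outside a small neighborhood of $\partial F$. We write $\omega_d$ for the volume of the unit ball, with $\omega_0=1$.

**Shortest paths.** A constant-speed shortest path $\sigma$ in a smooth domain has a Lipschitz derivative. It is straight away from $\partial F$. Almost everywhere on $\partial F$, its acceleration is zero or points normally into the obstacle [16], [17]. Differentiating $z(\sigma)$ twice therefore gives, almost everywhere,
$$\sigma''=-\kappa_\sigma\nabla z(\sigma),\qquad \kappa_\sigma:=q_\sigma^+\,\mathbf 1\{z(\sigma)=0\},\qquad q_\sigma:=\sigma'^{\top}\nabla^2z(\sigma)\,\sigma'. \tag{1}$$
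In particular, $z(\sigma)$ is convex on every interval on which $q_\sigma>0$. At unit speed, $\int\kappa_\sigma$ is the total curvature of $\sigma$.

## IV. Problem formulation

Let $d\ge2$ and let the free space $F$ be a smooth domain, so that joint limits are either absent or rounded off. The start $x_0$ and a closed goal ball $G\not\ni x_0$ lie in the interior of $F$, and we choose $z$ constant near both. Let $L$ be the length of a shortest path from $x_0$ to $G$. Let $\Theta$ be the infimum of the total curvatures of such paths.

An *$\epsilon$-planner* grows a tree rooted at $x_0$. In each round it selects a node $x$, using the past, the map and private randomness in any way. It then receives a fresh uniform sample $\xi$ from the ball $B(0,\epsilon)$. If $[x,x+\xi]\subset F$, this segment becomes an edge. After $n$ rounds, the *excess* $\rho_n$ is the least distance along a branch from $x_0$ to $G$, minus $L$. It is infinite if no branch meets $G$.

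*Fully observable problem.* MCPP is an $\epsilon$-planner under every exploration strategy. Each expansion uses $K$ rounds.

*Partially observable problem.* A planner may ignore the map. Our lower bounds therefore also hold for the collision-free branches found under any observation model.

If the shortest path is straight, with direction $T$, then $G\subset\{x:(x-x_0)\cdot T\ge L\}$. Hence $\rho_n\ge\frac L2\min_{i\le n}|e_i-T|^2$, where $e_i$ are the sampled directions, and $\mathbf{Pr}(\rho_n\le r)=O(nr^{(d-1)/2})$. If no shortest path is straight, then no polygonal path is shortest, by (1).

In both cases $\rho_n>0$ almost surely, so Theorem 1 of [1] cannot hold for exact optimality. The rest of the paper treats the second case.

**Assumption 1.** No shortest path from $x_0$ to $G$ is straight. By compactness, this is equivalent to $\Theta>0$.

## V. Theoretical analysis

### A. A local model

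Near an obstacle of curvature $k$, measure clearance and sideways motion in units of a small number $h$, and forward motion in units of $\sqrt{h/k}$. The clearance along a straight edge is then close to a parabola with second derivative one. This motivates the following definitions.

A *move* from height $y\ge0$ is a triple $(t,y',w)\in(0,\infty)\times[0,\infty)\times\mathbb R^{d-2}$. Let $p$ satisfy $p''=1$, $p(0)=y$ and $p(t)=y'$. The move is *admissible* if $p\ge0$ on $[0,t]$, or equivalently if $t\le\sqrt{2y}+\sqrt{2y'}$. With $\Delta=(y'-y,w)$, its *cost* is
$$H=\int_0^t\Big(\frac{p'^2}2+p\Big)+\frac{|w|^2}{2t}=\frac{|\Delta|^2}{2t}+\frac{t(y+y')}2-\frac{t^3}{24}. \tag{2}$$
An admissible move has $t^2\le4(y+y')$, so
$$H\ge\frac{|\Delta|^2}{2t}+\frac{t(y+y')}3\ge\frac{|\Delta|^2}{2t}+\frac{t^3}{12}. \tag{3}$$
Its *gain* $g=t-H$ is therefore at most $4/3$, and $g>0$ implies $y+y'<3$.

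Let $\Psi$ be the space of continuous functions on $[0,\infty)$ that vanish at infinity. Integrating over the admissible moves from $y$, define
$$\Phi_\psi(y,a)=\int\big(g+a-\psi(y')\big)^+\,dt\,dy'\,dw,$$
$$\Lambda=\inf_{\psi\in\Psi}\,\sup_{y\ge0}\Phi_\psi(y,\psi(y)),\qquad c_d=\frac d{d+1}\Big(\frac{\omega_d}{(d+1)\Lambda}\Big)^{1/d}. \tag{4}$$

Suppose that $a-\psi\le M$. By (3), the integrand is bounded and supported on a bounded set of $(t,\Delta)$, with bounds depending only on $M$. In this range $\Phi$ is Lipschitz in $a$ and in $\psi$, uniformly in $y$. By dominated convergence, it is continuous in $y$ and tends to zero as $y\to\infty$.

**Lemma 1.** *We have $0<\Lambda<\infty$ and*
$$c_d\ge\frac d{d+1}\cdot\frac{(2/3)^{1/(2d)}}{\sqrt6},\qquad c_d=\frac{1+O(d^{-1}\log d)}{\sqrt6}.$$

*Proof.* Take $\psi=0$ and substitute $r=(t^2-6)/\sqrt6$. By (3), $g\le(6-r^2-|\Delta|^2)/(2t)$. Also $dt/(2t)=dr/(4(\sqrt6+r))$. Integrating over $\Delta\in\mathbb R^{d-1}$ gives
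$$\Lambda\le\frac{\omega_{d-1}}{2(d+1)}\int_{-\sqrt6}^{\sqrt6}(6-r^2)^{\frac{d-1}2}(\sqrt6-r)\,dr=\frac{\omega_d\,6^{(d+1)/2}}{2(d+1)}.$$

Conversely, let $\psi\in\Psi$ and $b=1/(5d)$. Let $y$ maximize $\psi$ on $[3/4,3/4+b]$. Consider the moves with $y'$ in this interval, $t\in[\sqrt6-b,\sqrt6]$ and $|w|^2\le6-25b$. They are admissible, and
$$2tg=2t^2-t^2(y+y')+t^4/12-|\Delta|^2\ge6-20b-|w|^2\ge5b.$$
Thus $g\ge b$ on these moves, and $\Lambda\ge b^3\omega_{d-2}(6-5/d)^{(d-2)/2}$. Substitute both bounds into (4), using $\omega_{d-2}/\omega_d=d/(2\pi)$. ∎

The next lemma turns (4) into an acceptance rule. Write $\Gamma=g+\psi(y)-\psi(y')$.

**Lemma 2.** *Let $0<\lambda<\Lambda$. There are $\psi\in\Psi$, a compact set $Z\ni0$ and $t_0>0$ with the following property. For $y\in Z$, let $\mathcal A(y)$ be the set of admissible moves with $t\ge t_0$ and $\Gamma>0$. Then every move in $\mathcal A(y)$ has $y'\in Z$, and $\int_{\mathcal A(y)}\Gamma\ge\lambda$.*

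*Proof.* Moves with $t<t_0$ contribute $O(t_0)$ to the integral. After increasing $\lambda$ slightly, it suffices to prove the claim without the restriction $t\ge t_0$.

For bounded continuous $\psi$, let $S\psi(y)$ be the unique $a$ with $\Phi_\psi(y,a)=\lambda$. The function $S\psi$ is continuous and tends to $+\infty$. The operator $S$ is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm. For $\beta\in(0,1)$, the contraction principle gives $\psi\in\Psi$ with
$$\psi=\min(0,\beta S\psi).$$
Where $\psi(y)<0$, we have $S\psi(y)<\psi(y)$ and hence $\Phi_\psi(y,\psi(y))\ge\lambda$.

Put $D=-\min\psi$. Everywhere, $\psi-S\psi\le D(1-\beta)/\beta$. If $D$ stayed bounded along a sequence $\beta\to1$, the Lipschitz property of $\Phi$ would give $\Lambda\le\lambda$. Hence $D\to\infty$ as $\beta\to1$.

At a minimizer $y$ of $\psi$, we have $\Gamma\le g$ and $\int\Gamma^+\ge\lambda$. Here $\Gamma>0$ requires
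$$y'\in E:=\{y'\le3:\psi(y')\le-D+4/3\}.$$
So $E$ has measure at least some $c>0$ that does not depend on $\beta$.

From any $y\le3$, consider the moves with $y'\in E\cap[c/2,3]$, $t\in[\sqrt c/2,\sqrt c]$ and $|w|\le1$. They are admissible. Their measure is bounded away from zero and their gain is bounded below, independently of $\beta$. Therefore $S\psi\le-D+C$ on $[0,3]$, with $C$ independent of $\beta$.

For $\beta$ near one, the compact set $Z=\{\psi\le-1\}$ thus contains $[0,3]$. A move from $Z$ with $\Gamma>0$ has either $g>0$, so that $y'<3$, or $\psi(y')<\psi(y)$. In both cases $y'\in Z$. ∎

The sets $\mathcal A(y)$ are uniformly bounded and symmetric under $w\mapsto-w$. Since $\Gamma$ is bounded above, their measures are bounded away from zero.

### B. Arbitrary exploration strategies

**Theorem 1.** *In the setting of Section IV and under Assumption 1, fix $\epsilon>0$ and $\alpha\in(0,1)$. Put*
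$$r_n=c_d\,\epsilon\,\Theta^{1+1/d}\,n^{-1/d}.$$

*(i) There are $c>0$ and $n_0$ such that, for every $\epsilon$-planner and every $n\ge n_0$,*
$$\mathbf{Pr}\big(\rho_n\le(1-\alpha)r_n\big)\le\exp(-c\,n^{1/(2d)}).$$

*(ii) There are $\epsilon$-planners, depending on $n$ and on the environment, with $\mathbf{Pr}(\rho_n\le(1+\alpha)r_n)\to1$. They never return to a node that they have left.*

For (i), we show that every nearly shortest branch follows one of polynomially many reference curves. It then collects a large score relative to that curve, and $n$ samples are unlikely to supply this score.

Below, $\eta>0$ is small and fixed, and $h\to0$. Constants written $C_0$ depend only on the environment. Constants $C,c$ and the symbols $O,o$ may also depend on $\eta$. All are uniform over paths and planners.

**Lemma 3.** *For small $h$ there is a family $\Sigma_h$ of at most $h^{-C}$ curves $[0,L]\to F$, each a concatenation of constant-speed shortest paths, with the following property. Let $P$ be a unit-speed path in $F$ from $x_0$ with $P(L+\rho)\in G$ and $\rho\le\Theta h$. Then there is $\sigma\in\Sigma_h$ such that $u=P-\sigma$ satisfies*
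$$\|u'\|_2^2\le C_0h,\qquad\|u\|_2^2\le C_0\eta^2h,\qquad\|u\|_\infty=O(\sqrt h), \tag{5}$$
$$\frac12\int_0^L|u'|^2+\int_0^L\kappa_\sigma\,z(P)\le\rho+C_0\eta h. \tag{6}$$
*Moreover, there is a union $J$ of at most $C$ disjoint closed intervals, avoiding the endpoints of the pieces of $\sigma$, such that $\kappa_\sigma\ge\eta$ on $J$ and $\int_J\kappa_\sigma\ge\Theta-C_0\eta$.*

*Proof.* Divide $[0,L]$ into $m$ pieces of length $\ell\le\eta$. Take an $h^2$-net of $F\cap B(x_0,L)$ that contains $x_0$ and has $O(h^{-2d})$ points. Fix a shortest path in $F$ between each pair of net points. Let $\Sigma_h$ consist of the concatenations of $m$ such paths, starting at $x_0$, each traversed in time $\ell$.

Choose $\sigma$ through the net points nearest to $P(0),P(\ell),\dots,P(L)$. Points of $F$ at distance at most $h^2$ are joined in $F$ by a path of length $O(h^2)$. Hence $|\sigma'|\le1+O(h^2)$, and $\sigma$ has length at least $L-\rho-O(h^2)$. It follows that
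$$\frac12\int|u'|^2+\int\sigma'\cdot u'=\frac12\int(1-|\sigma'|^2)\le\int(1-|\sigma'|)\le\rho+O(h^2).$$
Integration by parts on each piece, (1) and Taylor's formula give
$$\int\sigma'\cdot u'=\int\kappa_\sigma\nabla z(\sigma)\cdot u+O(h^2)\ge\int\kappa_\sigma z(P)-C_0\|u\|_2^2-O(h^2).$$
Since $|u|\le h^2$ at the endpoints of the pieces, $\|u\|_2^2\le2Lh^4+2\ell^2\|u'\|_2^2$. As $z(P)\ge0$ and $\eta$ is small, these inequalities imply (5) and (6).

Suppose that the last claim fails. Then there are $h_i\to0$ and paths $P_i$ whose curves $\sigma_i$ admit no suitable $J$ with at most $i$ intervals. By (1), a subsequence converges in $C^1$ on each piece. Its limit $\gamma$ is a unit-speed shortest path to $G$.

In each component of $\{q_\gamma>\eta\}$, the zeros of $z(\gamma)$ form an interval, by convexity. Outside these components, $\kappa_\gamma\le\eta$. We can therefore choose finitely many closed intervals in the interiors of the zero intervals, avoiding the endpoints of the pieces, whose union $J$ satisfies $\int_J\kappa_\gamma>\Theta-(L+1)\eta$.

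Enlarge one of these intervals slightly on both sides. For large $i$, we have $q_{\sigma_i}>\eta$ on the enlargement. Also, $\sigma_i$ touches $\partial F$ in each of the two added parts, since otherwise $\gamma$ would be straight there. By convexity, $z(\sigma_i)=0$ on the original interval. Hence $\kappa_{\sigma_i}=q_{\sigma_i}\to\kappa_\gamma$ uniformly on $J$. So $J$ is suitable for all large $i$, a contradiction. ∎

On $J$, the curve $\sigma$ lies in $\partial F$ and solves the smooth equation $\sigma''=-q_\sigma\nabla z(\sigma)$. In particular, $\kappa_\sigma$ is uniformly Lipschitz on each interval of $J$.

Now let $P$ be polygonal. For an edge of $P$, write $[s,s+\tau]$ for its parameter interval and $e$ for its direction. Call the edge *inner* if this interval lies in $J$.

**Lemma 4.** *Inner edges cover all of $J$ except for length $O(h^{1/3})$, and*
$$\sum_{\rm inner}\tau^3=O(h),\qquad\sum_{\rm inner}\tau\,|e-\sigma'(s)|^2=O(h). \tag{7}$$
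*At least $ch^{-1/2}$ of them satisfy $|e-\sigma'(s)|\le C\sqrt h$.*

*Proof.* On a sufficiently short interval $[s,s+\tau]\subset J$, the component of $\sigma'$ along $\nabla z(\sigma(s))$ has derivative at most $-\eta/2$. Thus $\int_s^{s+\tau}|e-\sigma'|^2\ge\eta^2\tau^3/48$ for every constant vector $e$. By (5), every edge meets each interval of $J$ in length $O(h^{1/3})$. This gives the covering claim, and summing gives the first bound in (7). The second bound follows from (5), since $\sigma'$ varies by $O(\tau)$ along an inner edge.

The length of $J$ is bounded below. By (7) and Markov's inequality, edges with $\tau\le C\sqrt h$ and $|e-\sigma'(s)|\le C\sqrt h$ cover at least half of $J$. There must be at least $ch^{-1/2}$ of them. ∎

*Proof of Theorem 1(i).* By density, choose a Lipschitz $\psi\in\Psi$ with $\sup_y\Phi_\psi(y,\psi(y))\le(1+\eta)\Lambda$. Define $h=h_n$ by
$$\frac{n\Lambda h^{d+1}}{\omega_d\epsilon^d}=\frac{\Theta h}{d+1},\qquad\text{so that}\qquad r_n=\frac d{d+1}\,\Theta h. \tag{8}$$

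*Step 1: the score.* Fix $\sigma\in\Sigma_h$. Consider a sample $\xi=\tau e$, with $|e|=1$, drawn at a node $x$ whose branch has length $s$. Call the sample *regular* if:

- $s$ is interior to a piece of $\sigma$, and $\kappa_\sigma(s)\ge\eta$;
- $[x,x+\xi]\subset F$;
- $|x-\sigma(s)|$, $\tau$ and $|e-\sigma'(s)|$ are all at most $h^{1/8}$.

For a regular sample put $k=\kappa_\sigma(s)-h^{1/9}$ and $\nu=\nabla z(\sigma(s))$. Note that $\nu\perp\sigma'(s)$. Let $\Pi$ be the orthogonal projection onto $\{\sigma'(s),\nu\}^\perp\cong\mathbb R^{d-2}$. Define
$$y=\frac{z(x)}h,\qquad t=\tau\sqrt{\frac kh},\qquad y'=\frac{z(x+\xi)}h,\qquad w=\frac{\Pi\xi}h.$$

The function $f(r)=z(x+re)$ satisfies $k\le f''\le k+2h^{1/9}$ on $[0,\tau]$. Let $\tilde p(r)=h\,p(r\sqrt{k/h})$. This is the parabola with second derivative $k$ and the same endpoint values as $f$. Then
$$0\le f\le\tilde p\le f+o(\tau^2),\qquad\tilde p'=f'+o(\tau). \tag{9}$$
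In particular, the move $(t,y',w)$ is admissible. Give a regular sample the score $W=h^{3/2}k^{1/2}\Gamma$, and give every other sample the score zero.

*Step 2: the samples supply little score.* Condition on the past and on the selected node. The regular values of $\xi$ lie in a convex spherical sector. On this sector, the derivative of $\xi\mapsto(|\xi|,z(x+\xi),\Pi\xi)$ is within $O(h^{1/8})$ of a fixed orthogonal map. The map is therefore injective, and
$$d\xi=(1+o(1))\,k^{-1/2}h^{d-1/2}\,dt\,dy'\,dw.$$
Hence the conditional mean of $W^+$ is at most
$$\mu=(1+2\eta)\frac{\Lambda h^{d+1}}{\omega_d\epsilon^d}.$$

Also $W^+\le M:=Ch^{3/2}$, so $e^{\eta W^+/M}\le1+\eta(1+\eta)W^+/M$. Taking conditional expectations round by round and applying Markov's inequality gives
$$\mathbf{Pr}\Big(\sum_{i\le n}W_i^+\ge(1+\eta)n\mu+\eta h\Big)\le e^{-\eta^2h/M}.$$
By (8) and a union bound, with probability at least $1-h^{-C}e^{-c/\sqrt h}$,
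$$\sum_{i\le n}W_i^+\le\frac{\Theta h}{d+1}+C_0\eta h\quad\text{for every }\sigma\in\Sigma_h. \tag{10}$$

*Step 3: a short branch needs a large score.* Let $P$ be a branch with excess $\rho\le\Theta h$, and take $\sigma$ and $J$ from Lemma 3. By (5) and (7), an inner edge can be irregular only through its direction. By (7), such edges have total length $O(h^{3/4})$. We sum the three parts of $\Gamma=t+(\psi(y)-\psi(y'))-H$ over the regular inner edges.

The first part contributes $h\sum k\tau\ge h(\Theta-C_0\eta)$.

For the second part, summation by parts shows that $k^{1/2}(\psi(y)-\psi(y'))$ sums to $O(1)$ over all inner edges. Since $\psi$ and $z$ are Lipschitz, removing the irregular edges changes this sum by $O(h^{3/4}/h)$. The contribution to the score is thus $O(h^{5/4})$.

For the third part, (2) gives
$$h^{3/2}k^{1/2}H=\int_0^\tau\big(\tfrac12|Y|^2+k\tilde p\big),\qquad Y=(\tilde p',\Pi e).$$
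Along the edge, $\nabla z(\sigma)\cdot\sigma'=0$. Hence $|f'-\nu\cdot u'|\le C_0|u|+O(\tau)|u'|$. Also $\Pi\sigma'(s)=0$ and $\Pi\sigma''=O(\tau)$, so $\Pi e=\Pi u'+O(\tau^2)$. With (9), this gives
$$|Y|\le(1+o(1))|u'|+C_0|u|+o(\tau).$$
Moreover, $k\le\kappa_\sigma$ along the edge, so $k\tilde p\le\kappa_\sigma z(P)+o(\tau^2)$. By (5), (6), (7) and Cauchy–Schwarz,
$$\sum h^{3/2}k^{1/2}H\le\rho+C_0\eta h.$$

Distinct edges come from distinct rounds, so
$$\sum_{i\le n}W_i^+\ge\Theta h-\rho-C_0\eta h.$$
On the event (10), we conclude that $\rho_n\ge r_n-C_0\eta h$. Choose $\eta$ small in terms of $\alpha$, and note that $h^{-1/2}$ is proportional to $n^{1/(2d)}$. ∎

For the upper bound, we assign a target region, called a *cell*, to the current node. The planner samples at that node until it hits the cell, and then moves to the new point.

**Lemma 5.** *For small $h$ there is a rule for assigning cells and stopping, independent of $\epsilon$, such that:*

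*(a) Each cell has volume at least $ch^{d-1/2}$ and lies within distance $C\sqrt h$ of its node.*

*(b) Every sequence of moves into successive cells stops after between $ch^{-1/2}$ and $Ch^{-1/2}$ moves. It gives a path in $F$ that reaches $G$ with excess $\rho=O(h)$.*

*(c) For fixed $\epsilon$ and small $h$, the total number $N$ of samples satisfies*
$$\mathbb E\Big[\rho+\frac{\Lambda h^{d+1}}{\omega_d\epsilon^d}N\Big]\le(\Theta+C_0\eta)h.$$

*Proof. Step 1: the cells.* Apply Lemma 2 with $\lambda=(1-\eta)\Lambda$. Let $t_1\ge1$ bound $t$ on all the sets $\mathcal A(y)$. Take a unit-speed shortest path $\gamma$ whose curvature $\kappa=\kappa_\gamma$ satisfies $\int\kappa\le\Theta+\eta$. It meets $\partial G$ orthogonally, and we extend it a short way straight into $G$.

The contact set $Q=\{s:z(\gamma(s))=0\}$ is compact. Choose a positive Lipschitz function $k\ge\kappa$ with $\int(k-\kappa)\le\eta/t_1^2$. For example, take $k=b+q_\gamma^+(1-\operatorname{dist}(\cdot,Q)/b)^+$ with $b$ small.

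Choose also a piecewise continuous unit field $\nu\perp\gamma'$ that equals $\nabla z(\gamma)$ on $Q$ and has finitely many jumps, none in $Q$. Near $Q$, it is obtained by projecting $\nabla z(\gamma)$ onto $\gamma'^\perp$ and normalizing. Finally, let $\theta\in(0,1)$ be a small constant, to be fixed in terms of $\eta$.

The $j$th node is $x_j=\gamma(s_j)+u_j$, and it carries a height $y_j\in Z$ and a vector $v_j$. Initially $s_0,u_0,y_0,v_0$ are zero. Write $k_j=k(s_j)$ and $\nu_j=\nu(s_j)$, and let $\Pi_j$ project onto $\{\gamma'(s_j),\nu_j\}^\perp$. A move $(t,y',w)\in\mathcal A(y_j)$, with $w$ in the range of $\Pi_j$, defines
$$s_{j+1}=s_j+t\sqrt{h/k_j},\qquad y_{j+1}=y',$$
$$v_{j+1}=(1-\theta)\Pi_jv_j+w,\qquad u_{j+1}=h(y'+\eta)\nu_j+hv_{j+1}.$$
The cell is the set of resulting points $x_{j+1}$. We stop once $s_j\ge L+h$.

The coordinate of $x_{j+1}$ along $\gamma'(s_j)$ depends only on $t$ and is strictly increasing in $t$. So the map from moves to points is injective. Its Jacobian is $(1+o(1))k_j^{-1/2}h^{d-1/2}$ and does not depend on $w$. Also $\theta|v_j|\le\sup|w|$, so $u_j=O(h)$. This proves (a) and the bounds on the number of moves.

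*Step 2: no collisions.* Let $P$ interpolate the points $x_j$ linearly at the times $s_j$. Then $P-\gamma=O(h)$ and $P'-\gamma'=O(\sqrt h)$.

Suppose that $P$ leaves $F$ during $I_j=[s_j,s_{j+1}]$. By compactness, $I_j$ is at distance $o(1)$ from $Q$. On $I_j$, the vectors $\nu_{j-1}$, $\nu_j$ and $\nabla z(\gamma)$ then agree up to $o(1)$. Hence $z(x_i)\ge h(y_i+\eta)-o(h)$ for $i=j,j+1$. Moreover, $z(P)''\le k_j+o(1)$ on $I_j$. Comparison with the nonnegative parabola of the move gives $z(P)\ge\eta h-o(h)>0$, a contradiction.

*Step 3: the length.* Let $\tau_j=|I_j|$, and let $T_j$ be the mean of $\gamma'$ on $I_j$. Near time $L$, the offset $P-\gamma$ is orthogonal to $\gamma'$. So $P$ enters $G$ by time $L+O(h^2)$, and its speed afterwards is at least one. It follows that
$$\rho\le\sum_j(|x_{j+1}-x_j|-\tau_j)+O(h^2).$$
Using $|x|\le\tau/2+|x|^2/(2\tau)$, we obtain
$$\rho\le\sum_j\Big[-\frac12\int_{I_j}|\gamma'-T_j|^2+T_j\cdot(u_{j+1}-u_j)+\frac{|u_{j+1}-u_j|^2}{2\tau_j}\Big]+O(h^2). \tag{11}$$
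We compare these three terms with the terms of (2).

For the first term, put $E_j=\int_{I_j}|\gamma''+k_j\nu_j|$. On $I_j$, the function $\gamma'$ is within $E_j$ of an affine function of slope $-k_j\nu_j$. The triangle inequality in $L^2$ gives
$$\int_{I_j}|\gamma'-T_j|^2\ge k_j^2\tau_j^3/12-k_j\tau_j^2E_j.$$
Here $k_j\tau_j^2\le t_1^2h$ and $\sum E_j\le\int(k-\kappa)+o(1)$. The first terms therefore sum to at most $-\sum k_j^2\tau_j^3/24+\eta h$.

For the second term, let $\tilde u$ interpolate the $u_j$ linearly. The product $\gamma'\cdot\tilde u$ vanishes at both ends. So the second terms sum to
$$\int\gamma'\cdot\tilde u'=\int\kappa\,\nu\cdot\tilde u\le h\sum_jk_j\tau_j\frac{y_j+y_{j+1}}2+C_0\eta h.$$

Each third term is $O(h^{3/2})$. With the two preceding bounds, this gives $\rho=O(h)$ and completes (b). Apart from $j=0$ and the boundedly many indices at the jumps of $\nu$,
$$(u_{j+1}-u_j)/h=(y_{j+1}-y_j)\nu_j+w_j-\theta v_j+o(1).$$
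For these indices the third term is at most $h^2|\Delta_j|^2/(2\tau_j)+(C\theta|v_j|+o(1))h^{3/2}$, with $C$ independent of $\theta$.

The accepted point is uniform in its cell, so $w_j$ has conditional mean zero. Setting $v_j=0$ after stopping, we get
$$\mathbb E|v_{j+1}|^2\le(1-\theta)^2\,\mathbb E|v_j|^2+C.$$
Thus $\mathbb E[\theta|v_j|]\le C\sqrt\theta$, again with $C$ independent of $\theta$. Fix $\theta$ so small that the expected total error in the third terms is at most $\eta h$. Then (11) becomes
$$\mathbb E\rho\le\mathbb E\sum_jh^{3/2}k_j^{1/2}H_j+C_0\eta h.$$

Now substitute $H_j=t-\Gamma_j+\psi(y_j)-\psi(y_{j+1})$, where $t=\tau_j\sqrt{k_j/h}$. The terms in $\psi$ contribute $O(h^{3/2})$ by summation by parts, and $\sum k_j\tau_j\le\Theta+3\eta$. Therefore
$$\mathbb E\rho+\mathbb E\sum_jh^{3/2}k_j^{1/2}\Gamma_j\le(\Theta+C_0\eta)h. \tag{12}$$

*Step 4: the samples.* Given the past, the mean of $\Gamma_j$ is at least $(1-o(1))\lambda/|\mathcal A(y_j)|$, by Lemma 2. The mean number of samples drawn at $x_j$ is
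$$(1+o(1))\frac{\omega_d\epsilon^dk_j^{1/2}}{h^{d-1/2}|\mathcal A(y_j)|}.$$
So the second expectation in (12) is at least $(1-2\eta)\Lambda h^{d+1}\,\mathbb EN/(\omega_d\epsilon^d)$. Since $\rho\ge0$, this proves (c). ∎

*Proof of Theorem 1(ii).* Use Lemma 5 with $h=h_n$ from (8). Let $\eta\to0$ so slowly that the lemma applies and its lower bound on the number of moves tends to infinity. Put $R=\rho/(\Theta h)$ and $X=N/n$. Then
$$\mathbb E\big[R+X/(d+1)\big]\le1+o(1).$$

Apply part (i), with a union bound over all possible values of $N$. With probability tending to one, $\rho\ge(1-o(1))r_N$, and so
$$R+\frac X{d+1}\ge(1-o(1))\frac{dX^{-1/d}+X}{d+1}.$$
The fraction on the right is convex in $X$ and has its unique minimum, equal to one, at $X=1$. The two displays therefore force $X\to1$ and $R\to d/(d+1)$ in probability. That is, $N/n\to1$ and $\rho/r_n\to1$.

Finally, run the planner designed for the budget $\lfloor n/(1+\alpha)\rfloor$. With probability tending to one, it stops within $n$ rounds with excess at most $(1+\alpha)r_n$. ∎

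We can now quantify the guarantee of [1] when optimality is understood relative to paths of clearance $\delta$. Let $L_\delta$ be the infimum of the lengths of such paths from $x_0$ to $G$.

**Corollary 1.** *Under the hypotheses of Theorem 1, put $n_\delta=\Theta(c_d\epsilon/\delta)^d$ and let $\delta\to0$. With $(1-\alpha)n_\delta$ samples, the probability of finding a path of length at most $L_\delta$ tends to zero, uniformly over $\epsilon$-planners. With $(1+\alpha)n_\delta$ samples, it tends to one for suitable $\epsilon$-planners that know the map.*

*Proof.* Since $r_{n_\delta}=\Theta\delta$, it suffices to show that $L_\delta-L=(1+o(1))\Theta\delta$.

For a shortest path $\gamma$ and small $\delta$, the path $\gamma+\delta\nabla z(\gamma)$ has clearance $\delta$ and the same endpoints. By (1) and integration by parts, its length is $L+\delta\int\kappa_\gamma+O(\delta^2)$.

Conversely, apply Lemma 3 with $h=2\delta$ to a $\delta$-clear path $P$ with excess $\rho\le2\Theta\delta$. Since $z(P)\ge\delta$ on $J$, inequality (6) gives $\rho\ge(\Theta-C_0\eta)\delta$. Let $\eta\to0$. ∎

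In particular, any failure bound $ae^{-bn}$ for this task that holds for all $n$ must have $(\log 2a)/b\ge(1-o(1))n_\delta$.

### C. A fixed number of actions

Give every node $K$ independent uniform samples from $B(0,\epsilon)$, keep the collision-free edges, and continue forever. Let $\rho^{(K)}$ be the infimum of the excess over all branches of this tree. An MCPP search reveals a subtree, so its excess is at least $\rho^{(K)}$ after any number of simulations.

**Theorem 2.** *In the setting of Section IV and under Assumption 1, fix $\epsilon>0$ and $\alpha\in(0,1)$. There are $c,C>0$ such that, for all large $K$,*
$$\mathbf{Pr}\big(\rho^{(K)}\le cK^{-\frac2{2d-1}}\big)\le\exp\big(-cK^{\frac1{2d-1}}\big),\qquad\mathbf{Pr}\big(\rho^{(K)}\le CK^{-\frac2{2d-1}}\big)\ge1-\alpha.$$

*Proof.* Fix a small $\eta$, and allow the constants to depend on $\epsilon$. Suppose that $\rho^{(K)}<\Theta h$. By Lemmas 3 and 4, there are $\sigma\in\Sigma_h$ and a branch $P$ with exactly $N_0=\lceil ch^{-1/2}\rceil$ edges and length at most $L$, along which $\int|P'-\sigma'|^2\le Ch$.

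For fixed $\sigma$, give an edge the weight
$$\mathbf 1\{s+\tau\le L\}\exp\Big(-h^{-1/2}\tau-h^{-3/2}\int_s^{s+\tau}|e-\sigma'|^2\Big).$$
The product of the weights along $P$ is at least $e^{-CN_0}$.

The integral in the exponent is at least $\tau|e-T|^2$, where $T$ is the mean of $\sigma'$ on $[s,s+\tau]$. For every vector $T$ and every $a>0$, the integral of $\exp(-a|e-T|^2)$ over the unit sphere is at most $Ca^{-(d-1)/2}$. The conditional mean weight of a sample is therefore at most
$$C\int_0^\infty\tau^{d-1}e^{-\tau/\sqrt h}\,(h^{3/2}/\tau)^{(d-1)/2}\,d\tau\le Ch^{d-1/2}.$$
Summing over branches and over $\sigma$, Markov's inequality gives
$$\mathbf{Pr}(\rho^{(K)}<\Theta h)\le h^{-C}\big(CKh^{d-1/2}\big)^{N_0}.$$
Taking $h$ to be a small multiple of $K^{-2/(2d-1)}$ proves the first bound.

For the second bound, use the cells of Lemma 5. A sample hits the cell of its node with probability at least $p=ch^{d-1/2}$. Take $h$ to be a multiple of $K^{-2/(2d-1)}$ so large that $(1-(1-\alpha)p)^K\le\alpha$.

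Say that a node succeeds if some line of descent through successive cells reaches the stopping condition. If each child in the cell succeeds with probability at least $1-\alpha$, then so does the node. The number of moves is bounded, so backward induction gives this bound at the root. Success implies $\rho^{(K)}=O(h)$. ∎

### D. Tuned step lengths

An *isotropic planner* selects a node, receives a fresh uniform direction, and then chooses any step length. This class contains all planners that adapt $\epsilon$ during the search.

**Theorem 3.** *In the setting of Section IV and under Assumption 1, fix $\alpha\in(0,1)$. There are $c,C>0$ such that, for all large $n$, every isotropic planner satisfies*
$$\mathbf{Pr}(\rho_n\le cn^{-2/d})\le\exp(-cn^{1/d}).$$
*Some $\epsilon$-planner that knows the map, with $\epsilon$ of order $n^{-1/d}$, satisfies $\mathbf{Pr}(\rho_n\le Cn^{-2/d})\ge1-\alpha$.*

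*Proof.* Fix a small $\eta$. If $\rho_n\le\Theta h$, then Lemmas 3 and 4 give $\sigma\in\Sigma_h$ and $N_0=\lceil ch^{-1/2}\rceil$ rounds in which $|e-\sigma'(s)|\le C\sqrt h$. For fixed $\sigma$, each round has this property with conditional probability at most $Ch^{(d-1)/2}$. Hence
$$\mathbf{Pr}(\rho_n\le\Theta h)\le h^{-C}\binom n{N_0}\big(Ch^{(d-1)/2}\big)^{N_0}\le h^{-C}\big(Cnh^{d/2}\big)^{N_0}.$$
Take $h$ to be a small multiple of $n^{-2/d}$.

For the upper bound, use Lemma 5(a,b) with $\epsilon=C\sqrt h$. Each cell is hit with probability at least $ch^{(d-1)/2}$, so $\mathbb EN\le Ch^{-d/2}$. Take $h$ to be a large multiple of $n^{-2/d}$ and apply Markov's inequality. ∎

## VI. Conclusions

We determined how far exploration alone can improve MCPP when smooth obstacles force the shortest path to bend. At a fixed radius, the optimal excess is asymptotic to $c_d\epsilon\Theta^{1+1/d}n^{-1/d}$, so the obstacles enter only through the total curvature $\Theta$. For seven degrees of freedom, $c_7>0.34$, and halving the excess asymptotically takes 128 times as many samples. A fixed number of actions leaves an error that further search cannot remove, while tuning the radius doubles the exponent.

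Two questions remain open here. We have no closed form for $c_d$ in a fixed dimension. We also do not know whether a planner that observes only collisions can attain the same constant.

## References

[1] T. Dam, G. Chalvatzaki, J. Peters, and J. Pajarinen, "Monte-Carlo robot path planning," *IEEE Robot. Autom. Lett.*, 2022. arXiv:2208.02673.

[2] S. Karaman and E. Frazzoli, "Sampling-based algorithms for optimal motion planning," *Int. J. Robot. Res.*, 2011.

[3] L. Janson, E. Schmerling, A. Clark, and M. Pavone, "Fast marching tree: A fast marching sampling-based method for optimal motion planning in many dimensions," *Int. J. Robot. Res.*, 2015.

[4] G. Papadopoulos, H. Kurniawati, and N. M. Patrikalakis, "Analysis of asymptotically optimal sampling-based motion planning algorithms for Lipschitz continuous dynamical systems," arXiv:1405.2872, 2014.

[5] Y. Li, Z. Littlefield, and K. E. Bekris, "Asymptotically optimal sampling-based kinodynamic planning," *Int. J. Robot. Res.*, 2016.

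[6] M. Kleinbort, E. Granados, K. Solovey, R. Bonalli, K. E. Bekris, and D. Halperin, "Refined analysis of asymptotically-optimal kinodynamic planning in the state-cost space," *ICRA*, 2020. arXiv:1909.05569.

[7] M. Tsao, K. Solovey, and M. Pavone, "Sample complexity of probabilistic roadmaps via $\epsilon$-nets," *ICRA*, 2020. arXiv:1909.06363.

[8] P.-A. Coquelin and R. Munos, "Bandit algorithms for tree search," *UAI*, 2007.

[9] L. Orseau and R. Munos, "Super-exponential regret for UCT, AlphaGo and variants," arXiv:2405.04407, 2024.

[10] R. Pemantle, "Search cost for a nearly optimal path in a binary tree," *Ann. Appl. Probab.*, 2009.

[11] J. J. McCall, "Economics of information and job search," *Quart. J. Econ.*, 1970.

[12] F. T. Bruss and J. B. Robertson, "'Wald's lemma' for sums of order statistics of i.i.d. random variables," *Adv. Appl. Probab.*, 1991.

[13] A. Rényi and R. Sulanke, "Über die konvexe Hülle von $n$ zufällig gewählten Punkten," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 1963.

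[14] A. Arapostathis, V. S. Borkar, E. Fernández-Gaucherand, M. K. Ghosh, and S. I. Marcus, "Discrete-time controlled Markov processes with average cost criterion: A survey," *SIAM J. Control Optim.*, 1993.

[15] J. F. C. Kingman, "The first birth problem for an age-dependent branching process," *Ann. Probab.*, 1975.

[16] A. Marino and D. Scolozzi, "Geodetiche con ostacolo," *Boll. Un. Mat. Ital. B*, 1983.

[17] S. B. Alexander, I. D. Berg, and R. L. Bishop, "The Riemannian obstacle problem," *Illinois J. Math.*, 1987.
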